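# Delay Limits of Trend-Based Switching-Gain Adaptation: Divergence Without Leakage and Sharp Margins With It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Time-Delayed Adaptive Robust Control (TARC) of Roy and Kar raises its switching gain when the error grows and lowers it otherwise. It is meant to remain bounded whichever error function triggers the switch. In this paper, the limits of that design are studied on its own error model, with scalar feedback gains and a bounded exogenous uncertainty. For every positive delay and every tuning, arbitrarily small disturbances are shown to cause arbitrarily large errors. With two or more axes, some undisturbed solutions diverge exponentially.

The leakage needed for boundedness under all switching functions is then determined. Consider first-order sliding dynamics with delay $h$, linear gain $\lambda$, adaptation rate $\alpha$ and leakage $0<\beta\le\pi\lambda/2$. In dimension at least two, the necessary and sufficient condition is $(\lambda+\alpha/\beta)h<\pi/2$. The critical constant tends to $2$ in dimension one as $\lambda h,\beta h\to0$, and to $3/2$ in every dimension as $\lambda h\to0$ and $\beta h\to\infty$. An exact condition is also obtained for the second-order loop with position feedback, for two or more axes, the degree-one differentiator, slow leakage, and a short delay and window.

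## I. Introduction

### A. Background and Motivation

A switching controller needs a gain above the uncertainty bound, and adaptive laws search for such a gain online. Integral laws [3] never reduce it. Threshold laws [4] can keep raising it while the error is already falling. Roy and Kar [1] proposed to follow the trend of the error instead: the gain moves up or down at a rate proportional to $\|s\|$, according to the sign of $\|s(t)\|-\|s(t-h)\|$. Their analysis is stated to be unaffected by the choice of this switching function. The law was developed further in [2].

In the error equation of [1], the switching input acts after a delay. A delayed relay oscillates with an amplitude proportional to its gain [10]. A larger gain therefore enlarges the error, and the trend test answers by enlarging the gain again. The ultimate bounds in [1] contain the adaptive gain itself, so they do not exclude this process.

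That unmodelled lag can destabilize adaptation is classical [8], as is drift followed by bursting [9]. The usual remedy is leakage [5], which was applied to switching gains in [6], [7] for delay-free loops. For delayed relays, sufficient conditions are available with fixed gains [11] and with a semiglobal gain adaptation [12]. Guaranteed delay margins have been obtained for other adaptive schemes [13], [14]. I know of no earlier necessary and sufficient global condition for an adaptive switching gain under a continuous-time delay.

### B. Problem Definitions and Contributions

- ***Problem 1:*** *Can some condition on the gains, the delay and the estimation window make the law of [1] bounded?*

  For scalar gains there is no such condition (Theorem 1). This holds for every switching function that reports a steadily growing error as growing.

- ***Problem 2:*** *How much leakage gives the property sought in [1], namely boundedness for every switching function and without a known uncertainty bound?*

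  A sufficient frequency condition is derived (Theorem 2). For first-order sliding dynamics it is exact when there are at least two axes and $\beta\le\pi\lambda/2$. Two other limiting regimes have the sharp constants $2$ and $3/2$ (Theorem 3). The adaptive loop can thus tolerate either more or less delay than the linear loop with gain $\lambda+\alpha/\beta$.

- ***Problem 3:*** *What is the limit when the velocity is estimated from past positions?*

  For at least two axes, the degree-one estimator, slow leakage, and a short delay and window, the ratio $\alpha/\beta$ must lie below the gain margin of the loop, and this suffices (Theorem 4).

As in [1], the uncertainty is taken to be a bounded signal. That assumption is not automatic for a nonlinear robot [15], and it is not established here.

### C. Organization

Section II states the model and treats the three problems in turn. Section III concludes. An elementary inequality and the proof of Theorem 4 are given in the appendices.

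### D. Notations

A delayed signal is written $\mu_h(t)=\mu(t-h)$. The Euclidean norm and inner product are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes constants that depend only on the loop parameters. The symbols $\alpha$ and $\beta$ do not have the meaning they have in [1].

## II. Stability Analysis

### A. Time-Delayed Adaptive Robust Control: Revisited

With scalar gains $K_1,K_2>0$, the TARC error equation ([1]; see also [2, eq. (34)]) reads

$$\ddot e=-K_1e_h-K_2(\mathcal De)_h-u_h+d,\qquad s=pe+\mathcal De. \tag{1}$$

Here $e\in\mathbb R^n$, $h>0$ and $\|d\|\le c$. The velocity estimate is $\mathcal De(t)=\int_0^\varsigma\Omega(\tau)e(t-\tau)\,d\tau$, where the polynomial kernel $\Omega$ differentiates affine functions exactly [19]. The case $\varsigma=0$ stands for $\mathcal De=\dot e$. The variable $s$ is normalized, and the Lyapunov equation that defines it in [1] gives $0<p<K_2$.

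The first-order sliding dynamics

$$\dot s=-\lambda s_h-u_h+d,\qquad \lambda>0, \tag{2}$$

are also considered. They have the form of (1) with $s=\dot e$, $K_1=0$ and $K_2=\lambda$. In both models the switching input and its gain are

$$u=\frac{g\,s}{\max(\|s\|,\epsilon)},\qquad \dot g=\alpha\chi\|s\|-\beta g. \tag{3}$$

The constants $\alpha,\epsilon$ are positive, and $g$ is projected onto $g\ge g_0\ge0$. The *switching function* $\chi(t)\in[-1,1]$ is a measurable causal function of the error.

The law of [1] has $\beta=0$, with $\chi=1$ if $\|s\|>\|s_h\|$ and $\chi=-1$ otherwise. More generally, $\chi$ is called a *trend test* if $\chi(t)=1$ whenever $\|s\|$ is strictly increasing on $[t-h,t]$. The choice $\chi\equiv1$ is a trend test too.

Whatever $\chi$ is, the gain satisfies

$$g\ge0,\qquad \dot g\le\alpha\|s\|-\beta(g-g_0)\quad\text{a.e.} \tag{4}$$

Any locally absolutely continuous gain obeying (4) is called *admissible*.

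Put $X=\|e\|+\|\dot e\|+g$ for (1) and $X=\|s\|+g$ for (2). Let $X_0$ be the supremum of $X$ over the initial history, and let $\bar c=c+\epsilon+g_0$. The loop is *universally bounded* if there is a $C$ such that, for every $c$, every solution with an admissible gain satisfies

$$\sup_{t\ge0}X(t)\le C(X_0+\bar c),\qquad \limsup_{t\to\infty}X(t)\le C\bar c. \tag{5}$$

**Assumption 1.** The nominal loop, with $u=0$, is exponentially stable.

Let $D(z)$ be the transfer function of $\mathcal D$. For (1) and (2) respectively, the transfer function from $-u$ to $s$ is

$$W(z)=\frac{p+D(z)}{z^2e^{zh}+K_1+K_2D(z)},\qquad W(z)=\frac1{ze^{zh}+\lambda}.$$

By Assumption 1 and variation of constants, there is a $\nu_0>0$ such that

$$s=-w*u+\zeta,\qquad \|\zeta\|+\|\dot\zeta\|\le C(X_0e^{-\nu_0t}+c). \tag{6}$$

The impulse response $w$ and its derivative, which is a finite measure, both decay exponentially.

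### B. Adaptation Without Leakage

Let $\sigma(K)$ be the largest real part of a zero of $1+KW$ in the closed right half-plane, with $\sigma(K)=0$ if there is none. Since $W$ vanishes at infinity there, Hurwitz's theorem shows that $\sigma$ is continuous. It vanishes for small $K$.

**Lemma 1.** *Let $n\ge2$ and $d=0$.*

*(i) Suppose that $\beta>0$ and $\sigma(\alpha/\beta)>0$, or that $\beta=0$ and $\sigma(K)\to\infty$ as $K\to\infty$. Then, for every trend test, there is a solution on which $\|s\|$ and $g$ grow exponentially.*

*(ii) If $\beta>0$ and $1+KW(i\omega)=0$ for some real $\omega$ and some $K\in(0,\alpha/\beta]$, the loop is not universally bounded.*

*Proof.* Identify a plane of $\mathbb R^n$ with $\mathbb C$. A zero $z=\nu+i\omega$ of $1+KW$ gives a solution $s=Ae^{zt}$ of the loop closed by $u=Ks$. Its norm is $|A|e^{\nu t}$. If $\nu\ge0$ and $|A|$ is large, this $u$ is the switching input with gain $g=K\|s\|$, and $\dot g=\nu g$.

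In case (i), the continuous function $\sigma(\alpha/(\nu+\beta))-\nu$ is positive for small $\nu>0$ and negative for large $\nu$. Choose a root $\nu$ and put $K=\alpha/(\nu+\beta)$. On the resulting spiral $\|s\|$ increases strictly, so $\chi=1$. Also $\dot g=\nu g=\alpha\|s\|-\beta g$, as (3) requires.

In case (ii), $g$ is constant and satisfies (4). Since $|A|$ is arbitrarily large, (5) fails. ∎

**Theorem 1.** *Consider (1) and (3) under Assumption 1, with $\beta=0$ and any trend test.*

*(i) Let $n\ge1$ and $c,R>0$. Starting from a zero error history and any initial gain, some disturbance with $\|d\|\le c$ produces $\|e(t)\|>R$ at a time $t>R$.*

*(ii) If $n\ge2$, there is an exponentially divergent solution with $d=0$.*

*Proof.* (i) Fix $G>0$, a unit vector $v$, and a smooth function $\phi$ with $\phi(t)=0$ for $t\le0$ and $\phi(t)=t$ for $t\ge1$. For small $\eta>0$, prescribe $e=\eta\phi v$ up to the time $t_1=(2G/(\alpha p\eta))^{1/2}$. Let (3) determine $g$, and let (1) define $d$.

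For $t\ge1+\varsigma$ one has $s=\eta(pt+1)v$, so $\chi=1$ from time $1+\varsigma+h$ on. As $\eta\to0$, it follows that $g(t_1)\to g(0)+G$. Meanwhile $e,\dot e,\ddot e,s$ and $u$ tend to zero uniformly on $[0,t_1]$. Hence $\|d\|\le c$ and $t_1>R$ for small $\eta$.

After $t_1$, apply $d=cv$. For $0\le\tau\le h$ the delayed terms still tend to zero, so

$$e(t_1+\tau)\to\tfrac12c\tau^2v,\qquad s(t_1+\tau)\to c\,\psi(\tau)v.$$

The function $\psi$ does not depend on $G$. It equals $p\tau^2/2+O(\tau^3)$ if $\varsigma>0$, and $\tau+p\tau^2/2$ if $\varsigma=0$. Thus $\psi>0$ on some interval $(0,\tau_0]$ with $\tau_0\le h$. On that interval $g(t_1+\tau)=G+O(1)$. Integrating (1) twice, one delay later, gives

$$\|e(t_1+h+\tau_0)\|\ge G\int_0^{\tau_0}(\tau_0-\tau)\min\{1,c\psi(\tau)/\epsilon\}\,d\tau-O(1).$$

The $O(1)$ terms are independent of $G$ once $\eta$ is small enough. Choosing $G$ large proves (i).

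(ii) As $\operatorname{Re}z\to\infty$, $W(z)$ is asymptotic to $pz^{-2}e^{-zh}$ if $\varsigma>0$, and to $z^{-1}e^{-zh}$ if $\varsigma=0$. For large $K$, let $x$ be the largest real solution of $KW(x)=1$. Then $x\to\infty$ with $K$, and $1+KW(x+\xi)\to1+e^{-\xi h}$ locally uniformly in $\xi$. By Hurwitz's theorem, $1+KW$ has a zero near $x+i\pi/h$. Hence $\sigma(K)\to\infty$, and Lemma 1 applies. ∎

**Remark 1.** The matrix inequality assumed in Theorem 3 of [1] is, as printed, never satisfied. In the notation of that paper, testing $\Theta>0$ on $(v,-v,0)$ gives $(A+\breve B)^TP+P(A+\breve B)<0$, although $A+\breve B$ has zero trace. Theorem 1 shows that no other condition on scalar gains can take its place. The same proof covers the unequal rates of increase and decrease, and the variable $s=pe$, used in [2].

### C. Adaptation With Leakage

The next result uses Popov's multiplier and the usual truncation argument for integral quadratic constraints [16]. The added ingredient is a storage function that increases with $g$. Because of this monotonicity, only the upper bound (4) is needed, and the switching function drops out.

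**Theorem 2.** *Consider (1) or (2) under Assumption 1, with $n\ge1$. Suppose that $k,\kappa>0$ and $0<\delta\le k$ satisfy*

$$\Pi(\omega):=\operatorname{Re}[(1+i\kappa\omega)W(i\omega)]+\frac1k-\delta\Big|W(i\omega)+\frac1k\Big|^2\ge0\quad\text{for all real }\omega. \tag{7}$$

*If $\alpha<\beta k$ and $\alpha\kappa<\delta$, the loop is universally bounded.*

*Proof.* Define

$$\Sigma(u,s)=\langle u,\,s+\kappa\dot s-u/k\rangle+\delta\|s-u/k\|^2.$$

*Step 1: the linear part.* Truncate $u$ to $[0,t_f]$ and put $s^0=-w*u$. After $t_f$ one has $\Sigma(u,s^0)=\delta\|s^0\|^2\ge0$. As $\nu\to0$, the functions $W(z)$ and $zW(z)$ on the line $z=i\omega-\nu$ converge uniformly to their values on the imaginary axis. Parseval's identity and (7) therefore give

$$\int_0^{t_f}e^{2\nu t}\Sigma(u,s^0)\,dt\le\varepsilon(\nu)\int_0^{t_f}e^{2\nu t}\|u\|^2dt, \tag{8}$$

where $\varepsilon(\nu)\to0$ independently of $t_f$ and $u$. By (6), on $[0,t_f]$,

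$$\Sigma(u,s)\le\Sigma(u,s^0)+C(\|u\|+\|s\|)(X_0e^{-\nu_0t}+c). \tag{9}$$

*Step 2: the boundary layer.* Let $r=\|s\|$ if $\|s\|\ge\epsilon$, and $r=(\|s\|^2+\epsilon^2)/(2\epsilon)$ otherwise. Then $r\ge\|s\|$ and $g\dot r=\langle u,\dot s\rangle$. With $\rho=r-g/k$,

$$\kappa g\dot r+g\rho+\delta\rho^2\le\Sigma(u,s)+C\epsilon(g+r). \tag{10}$$

Outside the layer, the left side equals $\Sigma$. Inside it, $r\le\epsilon$ and $\|u\|\le g$, and

$$g\rho+\delta\rho^2\le\epsilon g+\delta\epsilon r-\Big(1-\frac\delta k\Big)\frac{g^2}k,\qquad \Sigma-\kappa g\dot r\ge-\epsilon g-\Big(1-\frac\delta k\Big)\frac{g^2}k.$$

These two bounds give (10).

*Step 3: the gain.* The numbers $m=1/\alpha-\kappa/k$ and $\mu=\beta-\alpha/k$ are positive. Let

$$V=\kappa gr+\tfrac12mg^2,\qquad\text{so that}\qquad \partial_gV=\kappa r+mg=\kappa\rho+g/\alpha\ge0.$$

By (4), $\dot g\le\alpha\rho-\mu g+\beta g_0$. Consequently

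$$\dot V\le\kappa g\dot r+g\rho+\alpha\kappa\rho^2-\mu mg^2+Cg_0(g+r).$$

Using (10),

$$\dot V\le\Sigma(u,s)-(\delta-\alpha\kappa)\rho^2-\mu mg^2+C(\epsilon+g_0)(g+r).$$

The two negative terms form a negative definite quadratic form in $(r,g)$. Add $2\nu V$, multiply by $e^{2\nu t}$, integrate, and apply (8) and (9). For small $\nu<\nu_0$, that form absorbs $2\nu V$, the right side of (8) and, by Young's inequality, the cross terms. What remains is

$$e^{2\nu t_f}V(t_f)\le C\big(X_0^2+\bar c^{\,2}e^{2\nu t_f}\big).$$

Hence $\|u(t)\|\le g(t)\le C(X_0e^{-\nu t}+\bar c)$. Assumption 1 now gives (5). ∎

### D. Sharp Delay Margins

Let $b(y)=3(\sin y-y\cos y)/y^3$, with $b(0)=1$. For $0\le\theta\le1$ and $y_0=\theta\pi/2$, define

$$\kappa_\theta=\frac4{\pi^2}\Big(1-\frac{y_0b'(y_0)}{b(y_0)}\Big),\qquad F_\theta(x)=b(\theta x)\Big(\frac{\sin x}x-\kappa_\theta\cos x\Big).$$

**Lemma 2.** *On $[0,\infty)$, the function $F_\theta$ attains its maximum $2b(y_0)/\pi$ only at $x=\pi/2$, and $F_\theta''(\pi/2)<0$. Moreover, $|F_\theta(x)|\le0.52\,b(y_0)$ for $x\ge\pi$, and $\kappa_\theta/F_\theta(\pi/2)<1.27$.*

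The proof is in Appendix A.

**Theorem 3.** *Consider (2) with $\beta>0$ and $\lambda h<\pi/2$, and put $L=(\lambda+\alpha/\beta)h$.*

*(a) Let $n\ge2$ and $\beta\le\pi\lambda/2$. The loop is universally bounded if and only if $L<\pi/2$. If $L>\pi/2$, every trend test has an exponentially divergent solution with $d=0$.*

*(b) Let $n=1$. For each value $L\ne2$ there is an $\eta>0$ such that, when $\lambda h,\beta h<\eta$, the loop is universally bounded if and only if $L<2$. If $L>2$, the law with $\chi\equiv1$ then has a divergent solution with $d=0$.*

*(c) Let $n\ge1$. The loop is universally bounded if $\beta h\ge2$ and $L+L^2/(\beta h)<3/2$. For each value $L>3/2$ there is an $\eta>0$ such that it is not universally bounded when $\lambda h<\eta$ and $\beta h>1/\eta$.*

*Proof.* Rescale time so that $h=1$. By [18], for $K>0$ the zeros of $z+Ke^{-z}$ all lie in the open left half-plane if $K<\pi/2$, and some lie in the open right half-plane if $K>\pi/2$. In particular, Assumption 1 holds.

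**Case (a).** Take

$$k=\frac\pi2-\lambda,\qquad \kappa=\frac4{\pi^2},\qquad \delta=\frac{2\lambda k}\pi\le k.$$

For $Y=1/W(i\omega)$, the definition (7) gives

$$|Y|^2\Pi=\operatorname{Re}Y+\kappa\omega\operatorname{Im}Y+|Y|^2/k-\delta|1+Y/k|^2. \tag{11}$$

Substitute $Y=\lambda+i\omega e^{i\omega}$. The last two terms sum to $2\omega^2/\pi-\lambda$, so

$$|Y|^2\Pi=\omega^2\Big(\frac2\pi-\frac{\sin\omega}\omega+\frac4{\pi^2}\cos\omega\Big).$$

This is nonnegative by Lemma 2 with $\theta=0$. If $L<\pi/2$, then $\alpha<\beta k$ and $\alpha\kappa<\beta k\kappa\le\delta$, so Theorem 2 applies.

Since $1+kW(i\pi/2)=0$, Lemma 1(ii) excludes $L\ge\pi/2$. If $L>\pi/2$, then $\sigma(\alpha/\beta)>0$, and Lemma 1(i) gives the divergent solution.

**Preparation for (b) and (c).** For a unit vector $v$, the component $y=\langle s,v\rangle$ satisfies

$$\dot y=-(Ky)_h+\langle d,v\rangle,\qquad K=\lambda+\frac g{\max(\|s\|,\epsilon)}\ge\lambda.$$

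Put $a=\epsilon+c/\lambda$. If $y(t-1)\ge a$, then $\dot y(t)\le-\lambda\epsilon$. Hence every excursion of $y$ above $a$ ends in finite time, and it peaks within one time unit of its start.

Each boundedness argument below is read twice.

1. First, $M$ and $G$ are the suprema of $\|s\|$ and $g$ up to an arbitrary finite time, and $O(1)$ means at most $C(X_0+\bar c)$. On an initial interval of fixed length all signals are $O(1)$, by Gronwall's inequality. This reading gives the first bound in (5).
2. Second, $M$ and $G$ are the upper limits, now known to be finite. Only late times are considered, the estimates hold up to arbitrarily small errors, and $O(1)$ means at most $C\bar c$. This reading gives the second bound.

**Case (b), $L<2$.** The speed $|\dot s|$ is at most $N=\lambda M+G+c$. The excursion property gives $M\le N+O(1)$. Hence $M,N\le G/(1-\lambda)+O(1)$, and it suffices to prove that $G=O(1)$.

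Suppose instead that $G$ is so large that all $O(1)$ terms are below $\sqrt\beta\,G$. Write $o(1)$ for quantities bounded by an absolute multiple of $\lambda+\sqrt\beta$. Choose $t_1$ with $g(t_1)=G$, and put $J=\beta^{-1/2}$ and $I=[t_1-J,t_1]$.

Since $\alpha\le2\beta$, (4) limits how fast the gain can have risen, and $g\ge(1-o(1))G$ on $I$. Consider a subinterval of $I$ on which $|s|>a$. After its first time unit, $|s|$ falls at a rate of at least $(1-o(1))G$. As $M\le(1+o(1))G$, its length is at most $2+o(1)$.

Over a complete excursion of length $l$, the integral of $|s|-a$ is at most $Nl^2/4\le(\frac12+o(1))Gl$. At most two excursions are cut by the ends of $I$, and together they contribute at most $(4+o(1))M$. Therefore

$$\int_I|s|\,dt\le\big(\tfrac12+o(1)\big)GJ.$$

Integrating (4) over $I$ gives

$$(1-e^{-\beta J})G\le\alpha\int_I|s|\,dt+\beta Jg_0.$$

Dividing by $\beta JG$ yields $1\le L/2+o(1)$. This is false for small $\lambda$ and $\beta$.

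**Case (b), $L>2$.** Take $\chi\equiv1$ and $d=0$. Call a zero $t_0$ of $s$ *regular* if, with $G=g(t_0)$,

$$|g(t)-G|\le\sqrt\beta\,G,\qquad \tfrac12G(t_0-t)\le|s(t)|\le2G\qquad(t_0-1\le t\le t_0).$$

The history $g=G$, $s=Gt$ has a regular zero at $0$. Let $o(1)$ now refer to the limit $\lambda,\beta,\epsilon/G\to0$.

Consider any regular zero. By translation and symmetry, assume that $t_0=0$ and that $s<0$ on $[-1,0)$. On $[0,3]$, Gronwall's inequality gives $s=O(G)$ and $g=G(1+O(\beta))$. Successive integration of (2) gives

$$\dot s=G(1+o(1))\ \text{ on }[0,1-o(1)],\qquad \dot s=-G(1+o(1))\ \text{ on }[1+o(1),\tfrac52].$$

Thus $s=G(\min\{t,2-t\}+o(1))$, and there is a regular zero $t_1=2+o(1)$. Moreover,

$$g(t_1)-G=\int_0^{t_1}(\alpha|s|-\beta g)\,dt=\beta G\,(L-2+o(1)).$$

For small $\lambda,\beta$ and a large initial $G$, induction shows that the gain and the peaks of $|s|$ grow geometrically.

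**Case (c), sufficiency.** The argument adapts the classical proof of the Myshkis–Yorke $3/2$ theorem [17]. By (4), $g$ is bounded by $\alpha/\beta$ times an exponential average of $\|s\|$ with mean age $1/\beta$, plus $O(1)$. Hence

$$G\le\frac\alpha\beta M+O(1),\qquad \|\dot s\|\le LM+O(1),\qquad g(t)\le\frac\alpha\beta\|s(t)\|+\frac{L^2M}\beta+O(1).$$

Since $|y|\le\|s\|$, it follows that $K|y|\le L|y|+L^2M/\beta+O(1)$.

Suppose that an excursion of $y$ above $a$ starts at $t_0\ge1$. For $0\le\tau\le1$ one has $-y(t_0-\tau)\le M\min\{1,L\tau\}+O(1)$. The peak of the excursion is therefore at most $qM+O(1)$, where

$$q=L\int_0^1\min\{1,L\tau\}\,d\tau+\frac{L^2}\beta=\begin{cases}L-\frac12+L^2/\beta,&L\ge1,\\ L^2(\frac12+1/\beta),&L<1.\end{cases}$$

The hypotheses give $q<1$. Taking the supremum over $v$ yields $M\le qM+O(1)$. Hence $M$ and $G$ are $O(1)$.

**Case (c), necessity.** The construction is modelled on the standard example for the constant $3/2$. Fix $k'\in(3/2,L)$ and $0<\tau<1/k'$. Let $B$ be $4$-periodic, equal to $k'$ on $[0,1+\tau]$ and to zero on $(1+\tau,4)$. Consider the scalar equation

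$$\dot s=-\lambda s_h-(Bs)_h.$$

For $\lambda=0$, take $s(0)=1$. Then $s=1$ on $[0,1]$ and $s=1-k'(t-1)$ on $[1,2]$. On $[3,4]$, $s$ has the constant value

$$\varrho=1-k'-k'\big(\tau-k'\tau^2/2\big).$$

The period map on $C[-1,0]$ thus has rank one, with simple eigenvalue $\varrho$. As $\tau\to1/k'$, $\varrho\to\frac12-k'$, so $\tau$ can be fixed with $\varrho<-1$. Also $s>0$ on $[0,1+\tau]$.

These properties persist if $B$ is replaced by an $L^1$-close smooth periodic function with $0\le B\le k'$ and no larger support. The period map is norm-continuous in $\lambda$, so the eigenvalue and its eigenfunction also persist for small $\lambda>0$. This gives an exponentially growing solution with $|\dot s|\le C_1|s|$ on the support of $B$, where $C_1$ is independent of $\beta$ and of small $\lambda$.

Scale this solution so that $|s|\ge\epsilon$ on that support, and put $g=B|s|$. Then $u=Bs$ and

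$$|\dot g+\beta g|\le(\max|\dot B|+k'C_1+\beta k')|s|\le\beta(L-\lambda)|s|=\alpha|s|$$

for small $\lambda$ and large $\beta$. The gain is therefore admissible. Placing the solution on a line of $\mathbb R^n$ completes the proof. ∎

**Remark 2.** Under the hypotheses of (a), the global delay margin is exactly

$$h^*=\frac{\pi\beta}{2(\alpha+\lambda\beta)}.$$

It does not depend on the uncertainty bound, and it vanishes as $\beta\to0$. The same value is the exact margin of the ordinary leakage law $\chi\equiv1$, since at $L=\pi/2$ the circles of Lemma 1 solve that law.

**Remark 3.** If each axis has its own switching term and gain, (2) splits into $n$ scalar loops. When $\beta\le\pi\lambda/2$ and $\lambda h\to0$, parts (a) and (b) show that this raises the critical value of $L$ by the factor $4/\pi$. The reason is that a scalar error must pass through zero, while a vector error can rotate at constant norm.

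### E. Position Feedback

The degree-one estimator of [1], [19] has the kernel $\Omega(\tau)=6(\varsigma-2\tau)/\varsigma^3$. Define

$$T=h+\frac\varsigma2,\qquad \theta=\frac\varsigma{2T},\qquad \lambda_0=\min\{K_1/p,\;K_2-p\}>0.$$

**Theorem 4.** *Consider (1) with this estimator, $n\ge2$ and $0<\beta\le3\lambda_0/4$. There is a $T_0>0$, depending only on $K_1,K_2,p$, with the following property. If $T\le T_0$, then Assumption 1 holds, and the loop is universally bounded if and only if $\alpha/\beta<k^*$. Here $k^*$ is the least $K>0$ for which $1+KW$ has a zero on the imaginary axis. Uniformly in $\theta$,*

$$k^*=\frac{\pi}{2T\,b(\theta\pi/2)}\,\big(1+O(T)\big).$$

The proof is in Appendix B.

**Remark 4.** When $h/\varsigma$ and $\varsigma$ tend to zero, $k^*\sim\pi^4/(24\varsigma)\approx4.06/\varsigma$. Once the window dominates the lag, shortening the delay therefore cannot remove the need for leakage.

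## III. Conclusion

On the error model of TARC with scalar gains, trend-based adaptation has no delay margin. Leakage restores boundedness for every switching function. The required amount has been found exactly for slow leakage in two or more dimensions, including position feedback with a short delay and a short degree-one window. For the first-order model, the sharp limiting constants are $2$ for a single slowly adapting axis and $3/2$ for fast leakage, both as $\lambda h\to0$.

The threshold at intermediate leakage rates has not been determined. Exactness for higher-degree estimators, and the treatment of state-dependent uncertainty, also remain open.

## Appendix A: Proof of Lemma 2

The function $b$ is a normalized Bessel function of order $3/2$. Hence $b(y)=\prod_j(1-y^2/y_j^2)$, with real zeros $y_j\ge y_1>4$. On $[0,y_1)$, $b$ is decreasing and log-concave, and $-yb'(y)/b(y)$ is increasing.

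Put $\ell=-y_0b'(y_0)/b(y_0)\ge0$. At $\theta=1$ one has $b(y_0)=24/\pi^3$ and $\ell=3-\pi^2/4$. By monotonicity,

$$\kappa_\theta\le\frac{16}{\pi^2}-1<1,\qquad \frac{\kappa_\theta}{F_\theta(\pi/2)}\le\Big(\frac{16}{\pi^2}-1\Big)\frac{\pi^4}{48}<1.27.$$

As a function of $x^2$, the factor $\sin x/x-\kappa_\theta\cos x$ is entire of order $1/2$. Its zeros are real, being the eigenvalues of the self-adjoint problem

$$-f''=x^2f,\qquad f(0)=0,\qquad f(1)=\kappa_\theta f'(1).$$

By Hadamard's factorization, the second derivative of $\log F_\theta$ with respect to $x^2$ is negative wherever $F_\theta>0$. Since $0<\kappa_\theta<1$ and $y_1>\pi$, $F_\theta$ is positive on $[0,\pi]$. The definition of $\kappa_\theta$ makes $F_\theta'(\pi/2)=0$. This point is therefore the unique maximizer on $[0,\pi]$, and it is nondegenerate.

For $y\ge4$ one has $|b(y)|\le3\sqrt{1+y^2}/y^3<b(\pi)$. Hence, for $x\ge\pi$,

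$$|b(\theta x)|\le b(2y_0)\le b(y_0)e^{-\ell},$$

where the last step uses log-concavity. Since $\kappa_\theta\le4e^\ell/\pi^2$,

$$|F_\theta(x)|\le b(y_0)e^{-\ell}\sqrt{\pi^{-2}+\kappa_\theta^2}\le b(y_0)\sqrt{\pi^{-2}+16\pi^{-4}}\le0.52\,b(y_0).$$

This is less than $2b(y_0)/\pi$. ∎

## Appendix B: Proof of Theorem 4

Integration by parts gives $D(z)=z\Phi(z)$, where

$$\Phi(z)=\int_0^16\xi(1-\xi)e^{-z\varsigma\xi}\,d\xi.$$

In the closed right half-plane $|\Phi|\le1$, so any nominal characteristic root there satisfies $|z|^2\le K_1+K_2|z|$. On this bounded set, the characteristic function converges uniformly to the Hurwitz polynomial $z^2+K_2z+K_1$ as $T\to0$. This proves Assumption 1 for small $T$.

Since $\Pi$ is even, take $\omega\ge0$. Put $x=\omega T$ and $b=b(\theta x)$, so that $\Phi(i\omega)=e^{-i\theta x}b$. All estimates below are uniform in $\theta$.

*Choice of constants.* For $x\ge1$,

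$$\frac{W(i\omega)}T=\frac{e^{-ix}b}{ix}+O(T/x^2). \tag{12}$$

On $[1,2]$, the first two $x$-derivatives of the remainder are also $O(T)$. The imaginary part of the leading term has a simple zero at $\pi/2$. Hence $W$ is real at a point $x^*=\pi/2+O(T)$.

Define $k=-1/W(ix^*/T)$. Choose $\kappa$ so that $\operatorname{Re}W-\kappa\omega\operatorname{Im}W$ is stationary at $x^*$. Then

$$\frac1{kT}=F_\theta(\pi/2)+O(T),\qquad \frac\kappa T=\kappa_\theta+O(T).$$

Take $\delta=0.96\lambda_0$. For small $T$, Lemma 2 gives $\beta k\kappa\le\delta\le k$.

*The range $x\ge1$.* By (12),

$$\Pi/T=F_\theta(\pi/2)-F_\theta(x)+O(T)$$

uniformly, and in $C^2$ on $[1,2]$. Both $\Pi$ and its derivative vanish at $x^*$. By Lemma 2 and compactness in $\theta$, for small $T$ the function $\Pi$ is convex on a fixed neighbourhood of $\pi/2$ and positive outside it. Thus $\Pi\ge0$.

*The range $0\le x\le1$.* With $z=i\omega$,

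$$Y=\frac1W=\frac{ze^{ix}}b+\frac{(K_2\Phi-pe^{ix}/b)z+K_1}{p+z\Phi}.$$

Here $\operatorname{Re}(z\Phi)\ge0$, so $|p+z\Phi|^2\ge p^2+\omega^2b^2$. Also $\Phi=1+O(x)$. The second term is therefore $Y_0+O(x)$, where

$$Y_0=\frac{(K_2-p)z+K_1}{z+p}$$

is bounded and satisfies

$$\operatorname{Re}Y_0=\frac{K_1p+(K_2-p)\omega^2}{p^2+\omega^2}\ge\lambda_0.$$

Since $\kappa$ and $1/k$ are $O(T)$, substitution in the identity (11) gives

$$|Y|^2\Pi=\frac{x^2}{Tb^2}\big[F_\theta(\pi/2)-F_\theta(x)+O(T)\big]+\operatorname{Re}Y_0-\delta+O(x+T).$$

By Lemma 2, the bracket exceeds a constant $c_1>0$ for small $T$. Hence

$$|Y|^2\Pi\ge c_1x^2/T+0.04\lambda_0-C(x+T)\ge0.04\lambda_0-CT-\frac{C^2T}{4c_1},$$

which is positive for small $T$.

*Conclusion.* Inequality (7) holds at all frequencies. It shows that every real value of $W(i\omega)$ is at least $-1/k$, so $k=k^*$. If $\alpha/\beta<k^*$, then $\alpha\kappa<\beta k\kappa\le\delta$, and Theorem 2 gives universal boundedness. If $\alpha/\beta\ge k^*$, Lemma 1(ii) excludes it. ∎
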